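# Coverage-Free Regret Bounds for In-Context Censored Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-context generative posterior sampling (ICGPS) for the repeated newsvendor (R-NV) with censored demand. Mukherjee, Pham, Pibernik and Xu (2026) bound its Bayesian regret by $\widetilde O(\sqrt T)+O(\sqrt{T\log T\cdot\Delta^{\rm obs}})$, where $\Delta^{\rm obs}$ is the excess censored log-loss of the learned model. Their bound needs four assumptions, one of which forces linear regret on every nondegenerate instance. We prove the bound $O(\sqrt{T(1+\Delta^{\rm obs})})$ without any of the four and without logarithmic factors. The true demand process may be arbitrary. The learned model may be any mixture of i.i.d. laws, however misspecified, and other models pay an additive Hellinger term. The rate is tight, and the additive term cannot be dropped. For arbitrary learned kernels we also prove their deployment-penalty theorem with neither of its hypotheses. On i.i.d. tasks we improve the dependence on the completion mismatch from $\sqrt{T\Delta^{\rm comp}}$ to $\Delta^{\rm comp}$, which is again tight. The main tool is a splicing procedure that assembles exact i.i.d. demand samples from adaptively censored sales.

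## 1 Introduction

A retailer who runs out of stock learns only that demand exceeded the order. Each order therefore determines both the current cost and the data available later. ICGPS (Mukherjee et al., 2026) handles this trade-off with a pretrained generative model. In every period it samples the missing demands and orders the best quantity for the completed sequence. The natural question is how regret depends on the quality of the model.

Mukherjee et al. answer it in terms of two errors: the completion mismatch $\Delta^{\rm comp}$, which concerns latent demands, and the excess censored log-loss $\Delta^{\rm obs}$, which concerns sales. They prove

$$\mathrm{BReg}_T\le \widetilde O(\sqrt T)+O\big(\sqrt{T\Delta^{\rm comp}}\big)\le \widetilde O(\sqrt T)+O\big(\sqrt{T\log T\cdot\Delta^{\rm obs}/\eta}\big).\tag{1}$$

The first inequality assumes a bounded likelihood ratio between the learned and true kernels, and a conditional regret that does not depend on the history. The second also assumes self-contraction of autoregressive errors, and *max-order coverage*: the largest order $B$ is placed with probability at least $\eta$ after every history.

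Coverage is expensive. If ordering $B$ has expected excess cost $c>0$, then coverage gives $\mathrm{BReg}_T\ge c\eta T$. So the last bound in (1) is never sublinear for fixed $\eta$. When $\Delta^{\rm obs}\ge1$, it is $\Omega(T^{2/3})$ however $\eta$ is chosen.

In this paper we show that coverage is unnecessary. It is needed to identify the demand tail, but low regret only requires a good forecast of the stockout probability at the orders actually placed.

### 1.1 Contributions

*Methodology.* We introduce *splicing*, which builds exact i.i.d. samples from sales censored by any adaptive policy. It yields a uniform $O(n^{-1/2})$ error bound on all levels reached by at least $4n$ orders (Theorem 2).

*Theory.* Our main result, Theorem 4, gives regret $O(\sqrt{T(1+\Delta^{\rm obs})})$ for unmodified ICGPS with any coherent model, meaning the posterior of some mixture of i.i.d. laws. It also covers incoherent models, at an additive cost. Theorem 1 treats arbitrary kernels. The table compares the bounds.

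| Quantity | Mukherjee et al. (2026) | This paper |
|---|---|---|
| Ideal policy | $\widetilde O(\sqrt T)$, i.i.d. tasks | $O(\sqrt T)$, any demand process |
| Deployment penalty | $O(\sqrt{T\Delta^{\rm comp}})$, two assumptions | same order, neither assumption |
| Regret on i.i.d. tasks | $\widetilde O(\sqrt T)+O(\sqrt{T\Delta^{\rm comp}})$, two assumptions | $O(\sqrt T+\Delta^{\rm comp})$, any kernels |
| Regret from censored loss | bound (1), four assumptions | $O(\sqrt{T(1+\Delta^{\rm obs})})$, coherent models |

*Lower bounds.* Section 4 shows that each rate in the last column is tight. It also shows that an incoherent model can have linear regret with $\Delta^{\rm obs}=\log2$. A simple clipping step repairs every such model (Corollary 1).

### 1.2 Related Work

*Posterior sampling and Bayesian regret.* The ideal-policy bound in (1) rests on the convex bandit analysis of Bakhtiari et al. (2025). Chen et al. (2025) analyze Thompson sampling for parametric newsvendor models. Our Theorem 1 applies the information argument of Russo and Van Roy (2016), extended to dependent sequences by Bubeck et al. (2015), separately at each demand level. Each level is an apple-tasting problem, for which Grant and Leslie (2021) give an information-theoretic analysis. Theorem 3 uses confidence bounds only inside the proof, as do Russo and Van Roy (2014).

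*Learned and misspecified priors.* For finite action sets, Cai et al. (2024) and Zhang et al. (2025) charge $T$ times the square root of the excess sequence log-loss. Simchowitz et al. (2021) study total-variation misspecification, and Qin et al. (2022) measure sampling error in Hellinger distance. Liu and Li (2016) show that Thompson sampling in general bandits can incur regret of order $\sqrt{T/p}$ when the truth has prior mass $p$. For the newsvendor, our bound is $O(\sqrt{T(1+\log(1/p))})$.

*Learning under censored demand.* Huh and Rusmevichientong (2009) use the stockout indicator as a subgradient and obtain $O(\sqrt T)$ regret without a model. Lemma 1 borrows this observation. The $\sqrt T$ rate itself is thus known, and our results concern what posterior sampling achieves with a learned model. Besbes et al. (2022) study myopic Bayesian ordering. Hssaine and Sinclair (2024) and Han et al. (2026) characterize the coverage needed offline, and the latter also generate it online through optimism.

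*Estimation from censored data.* Bitouzé et al. (1999) prove a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for the Kaplan–Meier estimator under independent censoring. Ganchev et al. (2009) allow adaptive censoring on a finite grid. Hultberg et al. (2026) give bands under general dependence, at rate $\sqrt{\log t/t}$. Like the redistribution of Efron (1967), splicing fills in censored values from larger observations. It uses each observation only once, which makes the resulting sample exactly i.i.d.

## 2 Background

This section recalls the model and algorithm of Mukherjee et al. (2026), and then bounds the deployment penalty for arbitrary kernels.

### 2.1 Inventory control with censored demand

**Interaction and censoring.** The demands $D_{1:T}$ have an arbitrary law $\mathbb P^\star$ on $[0,B]^T$. In round $t$, a policy $\pi$ draws $X_t\in[0,B]$ from a kernel $K_t(\cdot\mid H_{t-1})$ using fresh randomness. It observes

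$$O_t=\psi(X_t,D_t)=\big(\min\{D_t,X_t\},\ \mathbf 1\{D_t\le X_t\}\big),$$

and the history is $H_t=(X_s,O_s)_{s\le t}$. The loss is $\ell(x,d)=h(x-d)_++b(d-x)_+$ with $h,b>0$. Put $\gamma=b/(h+b)$ and $\Lambda=(h+b)B$.

**Oracle map.** Let $\widehat F_T$ be the empirical CDF of $D_{1:T}$. The order $\hat x=\inf\{x:\widehat F_T(x)\ge\gamma\}$ minimizes $\sum_t\ell(x,D_t)$. Define

$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(\ell(X_t,D_t)-\ell(\hat x,D_t)\big).$$

**Bayesian environment.** An *i.i.d. mixture* draws a CDF $F$ from a prior $\xi$ and then draws the demands independently from $F$. When $\mathbb P^\star$ has this form, let $x_F$ minimize $f_F(x)=\int\ell(x,\cdot)\,dF$. The Bayesian regret is

$$\mathrm{BReg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(f_F(X_t)-f_F(x_F)\big)=\mathbb E\sum_{t=1}^T\big(\ell(X_t,D_t)-\ell(x_F,D_t)\big).$$

Hence $\mathrm{BReg}_T(\pi)\le\mathrm{Reg}_T(\pi)$, and the difference does not depend on $\pi$.

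### 2.2 Generative posterior sampling

Let $R$ be a law on $[0,B]^T$, and let $R_\pi$ be the law of the interaction when $\pi$ faces demands drawn from $R$. Set $Q_1^R=R$. Obtain $Q^R_{t+1}(\cdot\mid H_{t-1},x,o)$ by conditioning $Q_t^R(\cdot\mid H_{t-1})$ on $\psi(x,D_t)=o$, choosing a jointly measurable version. By induction, $Q_t^R$ is the posterior under $R_\pi$ for every policy $\pi$. Let $K_t^R$ be the law of $\hat x$ under $Q_t^R$.

ICGPS, denoted $\pi_\theta$, samples a trajectory from a learned kernel $Q_{t,\theta}(\cdot\mid H_{t-1})$ and orders its oracle action. The ideal policy $\pi_\star$ uses $Q_t^{\mathbb P^\star}$. We call the learned model *coherent* if $Q_{t,\theta}=Q_t^{p_\theta}$ for some i.i.d. mixture $p_\theta$. By de Finetti's theorem, this includes every infinitely exchangeable sequence model that is conditioned exactly. Coherence imposes no relation between $p_\theta$ and $\mathbb P^\star$.

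**Definition 1 (On-policy mismatches).** With expectations under $\mathbb P^\star$ and the deployed policy, let

$$\Delta^{\rm comp}=\mathbb E\sum_t\mathrm{KL}\big(Q_t^{\mathbb P^\star}\,\|\,Q_{t,\theta}\big),\qquad \Delta^{\rm hel}(R;\pi)=\mathbb E\sum_t d_H^2(K_t,K_t^R),$$

where $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. A *forecaster* $G$ assigns to each $H_{t-1}$ a CDF $G_t$ for $D_t$. Its excess censored log-loss is

$$\Delta^{\rm obs}(G;\pi)=\mathbb E\sum_t\mathrm{KL}\big(P_t^{\rm obs}\,\|\,G_t^{\rm obs}\big),$$

where $P_t^{\rm obs}$ and $G_t^{\rm obs}$ are the true and forecast laws of $O_t$ given $(H_{t-1},X_t)$. We write $\Delta^{\rm obs}(R;\pi)$ when $G_t$ is the CDF of $D_t$ under $Q_t^R$.

Data processing and the chain rule give

$$\Delta^{\rm hel}(\mathbb P^\star;\pi_\theta)\le\min\{2T,\Delta^{\rm comp}\},\qquad \Delta^{\rm obs}(R;\pi)=\mathrm{KL}\big(\mathbb P^\star_\pi(H_T\in\cdot)\,\|\,R_\pi(H_T\in\cdot)\big).\tag{2}$$

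### 2.3 Deployment penalty for arbitrary kernels

**Theorem 1 (Deployment penalty without overlap or drift conditions).** *Let $\mathbb P^\star$ and $\pi$ be arbitrary, and put $\Delta=\Delta^{\rm hel}(\mathbb P^\star;\pi)$. Then:*

*(a) $\mathrm{Reg}_T(\pi_\star)\le\Lambda\sqrt{T\log(2)/2}$.*

*(b) $\mathrm{Reg}_T(\pi)\le\mathrm{Reg}_T(\pi_\star)+8\Lambda\sqrt{T\Delta}$.*

*(c) If $\mathbb P^\star$ is an i.i.d. mixture, then $\mathrm{BReg}_T(\pi)\le\Lambda\big(2.4\sqrt T+10\Delta\big)$.*

*For $\pi=\pi_\theta$, one may replace $\Delta$ by $\Delta^{\rm comp}$.*

**Proof Sketch.** Regret is an integral over levels $z$. At level $z$, the only question is whether $\hat x>z$, and every order above $z$ reveals $\mathbf 1\{D_t\le z\}$. Each level therefore has one bit to learn. A round in which $\pi$ exceeds $z$ too rarely is charged to its Hellinger error. The full proof is in Appendix B.2.

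**Remark 1 (Interpretation of Theorem 1).** Part (b) is Theorem 1 of Mukherjee et al. for the R-NV, up to a universal constant, with both hypotheses removed. Part (c) keeps the regret at $O(\sqrt T)$ for mismatch as large as $\sqrt T$, where (1) gives $T^{3/4}$.

## 3 Methodology

We now replace $\Delta^{\rm comp}$ by $\Delta^{\rm obs}$. There are two obstacles.

*Obstacle 1: Sales do not identify the demand law.* Without coverage, $\Delta^{\rm obs}$ can vanish while $\Delta^{\rm comp}$ is infinite. The analysis must therefore bypass $\Delta^{\rm comp}$.

*Obstacle 2: Censoring is adaptive.* We need the model's uncertainty about $F$ to be small at a random level. The orders that reveal this level depend on past demands, so bounds for independent censoring do not apply.

The first obstacle is handled by the following lemma. For a forecaster $G$, let

$$\mathrm{cal}_t(x)=\operatorname{dist}\big(\gamma,\ [G_t(x^-),G_t(x)]\big).$$

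This is the amount by which the order $x$ misses the service level, according to the forecaster itself.

**Lemma 1 (Regret from calibration).** *For all $\mathbb P^\star$, $\pi$ and $G$,*

$$\mathrm{Reg}_T(\pi)\le\Lambda\Big(\tfrac14\sqrt T+\sqrt{T\Delta^{\rm obs}(G;\pi)/2}+\mathbb E\sum_t\mathrm{cal}_t(X_t)\Big).$$

*Proof.* Rescale so that $h+b=B=1$. Let $\lambda_t\in[0,1]$ be the smallest number with

$$|\lambda_tG_t(X_t)+(1-\lambda_t)G_t(X_t^-)-\gamma|=\mathrm{cal}_t(X_t).$$

Put $Y_t=\lambda_t\mathbf 1\{D_t\le X_t\}+(1-\lambda_t)\mathbf 1\{D_t<X_t\}$ and $m_t=\mathbb E[Y_t\mid H_{t-1},X_t]$. Given $(H_{t-1},X_t)$, the variable $Y_t\in[0,1]$ is a function of $O_t$. Pinsker's inequality therefore gives

$$|m_t-\gamma|\le\mathrm{cal}_t(X_t)+\sqrt{\mathrm{KL}(P_t^{\rm obs}\|G_t^{\rm obs})/2}.$$

Since $Y_t-\gamma$ is a subgradient of $\ell(\cdot,D_t)$ at $X_t$,

$$\ell(X_t,D_t)-\ell(\hat x,D_t)\le(m_t-\gamma)(X_t-\hat x)+(Y_t-m_t)(X_t-\tfrac12)+(Y_t-m_t)(\tfrac12-\hat x).$$

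The first term is at most $|m_t-\gamma|$, and the second has mean zero. The third terms sum to at most $\frac12|\sum_t(Y_t-m_t)|$. This has mean at most $\sqrt T/4$, because the summands are martingale differences of variance at most $1/4$. Sum over $t$ and apply Cauchy–Schwarz. ∎

### 3.1 Splicing censored observations

Suppose a demand is known only to exceed $y$. A later demand that also exceeds $y$ has the same conditional law, so it can take the place of the first.

> **Algorithm 1 (Splicing with $n$ slots).** Start with $n$ open slots, each with mark $-1$. In round $t$, select the open slot with the smallest mark $y$, breaking ties by index.
> 1. If no slot is open, or $X_t\le y$, or $D_t\le y$, do nothing.
> 2. If $y<D_t\le X_t$, close the slot with value $D_t$.
> 3. If $y<X_t<D_t$, raise its mark to $X_t$.
>
> After round $t$, output $\widetilde F_{n,t}(x)=\frac1n\#\{\text{closed slots with value}\le x\}$.

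Each step is determined by $H_t$. The procedure is used only in the analysis. Let $N_t(x)=\#\{s\le t:X_s\ge x\}$.

**Theorem 2 (DKW inequality under adaptive censoring).** *Let the demands be i.i.d. with any CDF $F$ on $[0,B]$, and let the policy be arbitrary. With $\sup\emptyset=0$, define*

$$\varepsilon(n)=\max_{t\le T}\ \sup_{x:\,N_t(x)\ge4n}|\widetilde F_{n,t}(x)-F(x)|.$$

*For all $u>0$ and integers $J\ge1$,*

$$\Pr\big(\varepsilon(n)>u+1/J\big)\le2e^{-2nu^2}+Je^{-n/J}.$$

*If $n$ is a perfect square, then $(\mathbb E\,\varepsilon(n)^4)^{1/4}\le5/\sqrt n$.*

**Proof Sketch.** A product martingale shows that the slots are partial views of $n$ independent draws from $F$. A product supermartingale shows that, with high probability, $4n$ orders at or above a given level close every slot or move it to that level. The classical DKW inequality then applies. See Appendix B.3.

### 3.2 Theoretical analysis of ICGPS without coverage

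It remains to bound the calibration term in Lemma 1. We first do so when demand follows the model, and then change measure.

#### 3.2.1 Step I: Posterior contraction under the model

Let $R$ be an i.i.d. mixture with latent CDF $F$, and let $\pi$ be any policy. Write $\mathbb E_t$ for conditional expectation given $H_{t-1}$ under $R_\pi$. Define

$$G_t=\mathbb E_tF,\qquad\Gamma_t=\sup_{x\le\hat x}|F(x)-G_t(x)|,\qquad\kappa_t=d_H^2(K_t,K_t^R),\qquad a_t=(\mathbb E_t\Gamma_t-8\kappa_t)_+.$$

**Theorem 3 (Contraction below the oracle order).** *For every prior and all $0\le r<r+L\le T$, almost surely,*

$$\mathbb E_{R_\pi}\Big[\sum_{t=r+1}^{r+L}a_t\ \Big|\ H_r\Big]\le6400\sqrt L.$$

**Proof Sketch.** By Theorem 2, $\Gamma_t$ is of order $m^{-1/2}$ once $m$ orders have reached $\hat x$. Let $p_t$ be the posterior probability that this has not yet happened. Probability matching supplies one of the missing orders with probability of order $p_t^2$. A stopping argument turns this into $\mathbb E\sum_tp_t^{9/8}=O(m)$. The contributions of the scales $m=4^k$ then form a geometric series. See Appendix B.4.

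**Remark 2 (Interpretation of Theorem 3).** Posterior sampling generates the coverage it needs. Under any prior, it learns $F$ uniformly up to the oracle order at the parametric rate.

#### 3.2.2 Step II: Transfer to the true environment

Theorem 3 holds after every history and at every horizon. This is what makes it robust to misspecification.

**Lemma 2 (Blockwise change of measure).** *Let $P$ and $P'$ be laws of $H_T$ with $\Delta=\mathrm{KL}(P\|P')<\infty$. Let $a_t\ge0$ be bounded functions of $H_{t-1}$, and suppose that $\mathbb E_{P'}[\sum_{t=r+1}^{r+L}a_t\mid H_r]\le c\sqrt L$ for all $r$ and $L$. Then*

$$\mathbb E_P\sum_ta_t\le5c\sqrt{T(1+\Delta)}.$$

*Proof.* Let $N=\lfloor\Delta\rfloor+1$. If $N>T$, the claim follows from $a_t\le c$. Otherwise, split the rounds into $N$ consecutive blocks of length at most $2T/N$, and put $M=c\sqrt{2T/N}$.

Let $S$ be the sum of $a_t$ over a block that starts at round $r+1$. Following Khas'minskii (1959), write

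$$S^j\le j!\sum_{t_1\le\dots\le t_j}a_{t_1}\cdots a_{t_j}.$$

Given $H_{t_{j-1}-1}$, the first $j-1$ factors are known and the sum over $t_j$ has mean at most $M$. Iterating gives $\mathbb E_{P'}[S^j\mid H_r]\le j!M^j$, so $\mathbb E_{P'}[e^{S/(2M)}\mid H_r]\le2$. Multiplying over blocks gives $\mathbb E_{P'}\exp(\sum_ta_t/(2M))\le2^N$. The Donsker–Varadhan inequality now yields

$$\mathbb E_P\sum_ta_t\le2M(\Delta+N\log2)\le2\sqrt2(1+\log2)\,c\sqrt{TN}\le5c\sqrt{T(1+\Delta)}.\qquad∎$$

#### 3.2.3 Final regret of ICGPS

**Theorem 4 (Coverage-free regret bound).** *There is a universal constant $c_0$ such that, for every law $\mathbb P^\star$ on $[0,B]^T$, every policy $\pi$ and every i.i.d. mixture $R$,*

$$\mathrm{Reg}_T(\pi)\le\Lambda\Big(c_0\sqrt{T\big(1+\Delta^{\rm obs}(R;\pi)\big)}+18\,\Delta^{\rm hel}(R;\pi)\Big).$$

**Proof Sketch.** The calibration error at $\hat x$ is at most $\Gamma_t+\|F-\widehat F_T\|_\infty$. Theorem 3 and Lemma 2 control the first term, and the DKW inequality controls the second. Lemma 1 concludes. Appendix B.5 gives the details, with the unoptimized value $c_0=65{,}000$.

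**Corollary 1 (Regret of ICGPS for R-NV).** *Let $\mathbb P^\star$ be arbitrary.*

*(a) If the learned model is coherent, then*

$$\mathrm{Reg}_T(\pi_\theta)\le c_0\Lambda\sqrt{T\big(1+\Delta^{\rm obs}(p_\theta;\pi_\theta)\big)}.$$

*(b) In (a), $\Delta^{\rm obs}$ may be replaced by the uncensored excess log-loss $\mathrm{KL}(\mathbb P^\star\|p_\theta)$. If $\mathbb P^\star$ and $p_\theta$ have priors $\xi^\star$ and $\xi_\theta$, it may be replaced by $\mathrm{KL}(\xi^\star\|\xi_\theta)$.*

*(c) Let the learned model be arbitrary, with one-step forecaster $G$. Let $\pi'$ project each ICGPS order onto the interval $\{x:\mathrm{cal}_t(x)\le t^{-1/2}\}$. Then*

$$\mathrm{Reg}_T(\pi')\le\Lambda\Big(\tfrac94\sqrt T+\sqrt{T\Delta^{\rm obs}(G;\pi')/2}\Big).$$

*Proof.* For (a), take $R=p_\theta$ in Theorem 4, so that $\Delta^{\rm hel}=0$. Part (b) follows from (2) and data processing. In (c), the set is a closed interval containing a $\gamma$-quantile of $G_t$. Apply Lemma 1 and $\sum_{t\le T} t^{-1/2}\le2\sqrt T$. ∎

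**Remark 3 (Interpretation of Corollary 1).** A wrong prior at finite KL distance costs only a constant factor. Parts (a) and (b) also hold for classical Thompson sampling: replace $\hat x$ by the $\gamma$-quantile of $F$ in the definitions of $K_t^R$ and $\Gamma_t$, and in Appendices B.4 and B.5. As in (1), $\Delta^{\rm obs}$ is measured along the deployed policy. We do not claim that censored logs from a different policy control it.

## 4 Lower Bounds

Four questions remain about whether these rates can be improved. Throughout this section $h=b$, so $\gamma=1/2$. All demands lie in $\{0,B\}$, so every order reveals the demand.

For $0<\delta\le1/4$, let $F_\pm$ put mass $\frac12\pm\delta$ on $0$. Ordering $x$ has excess risk $\Lambda\delta x/B$ under $F_+$ and $\Lambda\delta(1-x/B)$ under $F_-$. Also,

$$\mathrm{KL}(F_-\|F_+)=2\delta\log\tfrac{1+2\delta}{1-2\delta}\le9\delta^2.$$

### 4.1 (Q1) Is the term $\sqrt T$ necessary?

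Yes, by the standard two-point argument. Take the uniform prior on $F_\pm$ with $\delta=1/(5\sqrt T)$. By Pinsker's inequality, the two laws of $X_t$ are within total variation $1/2$. Each round thus costs at least $\Lambda\delta/4$, and every policy has $\mathrm{BReg}_T\ge\Lambda\sqrt T/20$.

### 4.2 (Q2) Is the term $\sqrt{T\Delta^{\rm obs}}$ necessary?

**Proposition 1.** *For every $0<\Delta\le T/2$, there are an i.i.d. environment and a coherent model with $\Delta^{\rm obs}\le\Delta$ and $\mathrm{BReg}_T(\pi_\theta)\ge\Lambda\sqrt{T\Delta}/12$.*

*Proof.* Take $\delta=\sqrt{\Delta/(9T)}$, $\mathbb P^\star=F_-^{\otimes T}$ and $p_\theta=F_+^{\otimes T}$. Then $\Delta^{\rm obs}\le\Delta$.

The completion in round $t$ consists of $t-1$ draws from $F_-$ and $T-t+1$ draws from $F_+$, all independent. If $t-1\le T/2$, pair each of the former with one of the latter. The number of zeros in a pair is symmetric about $1$, and each unpaired draw is zero with probability at least $1/2$. The total number of zeros therefore stochastically dominates a variable symmetric about $T/2$. So $X_t=0$ with probability at least $1/2$, and $\mathrm{BReg}_T\ge\Lambda\delta T/4$. ∎

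### 4.3 (Q3) What happens without coherence?

**Proposition 2.** *For every $0<\epsilon\le1/2$, there are an i.i.d. environment and a learned model with $\Delta^{\rm obs}=-\log(1-\epsilon)$ and*

$$\mathrm{BReg}_T(\pi_\theta)=\tfrac12\Lambda\epsilon\lceil T/2\rceil\ge\tfrac14\Lambda\Delta^{\rm comp}.$$

*Proof.* Let the true demand always be $0$. The model gives this trajectory probability $1-\epsilon$. It gives probability $\epsilon$ to the trajectory that is $0$ before round $\lceil T/2\rceil$ and $B$ from that round on, whose oracle action is $B$.

In each of the first $\lceil T/2\rceil$ rounds, ICGPS orders $B$ with probability $\epsilon$, at cost $\Lambda/2$. The completion KL in each such round is $-\log(1-\epsilon)\le2\epsilon$. Later rounds contribute nothing. The one-step forecast is wrong only in round $\lceil T/2\rceil$. ∎

Thus the linear term in Theorem 1(c) is tight. Taking $\epsilon=1/2$ shows that Corollary 1(a) fails for general models. Taking $R=\mathbb P^\star$ shows that the Hellinger term in Theorem 4 is needed.

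### 4.4 (Q4) Is the penalty linear beyond i.i.d. tasks?

**Proposition 3.** *For odd $T\ge3$ and $0<\epsilon\le1/4$, there are an environment and learned kernels with*

$$\mathrm{Reg}_T(\pi_\theta)-\mathrm{Reg}_T(\pi_\star)=\tfrac12\Lambda\epsilon(T-1)\ge\tfrac14\Lambda\sqrt{(T-1)\Delta^{\rm comp}}.$$

*Proof.* Let $D_1,\dots,D_{T-1}$ alternate deterministically between $0$ and $B$, and let $D_T$ be uniform on $\{0,B\}$. Then $\hat x=D_T$. In each round $t<T$, let the learned kernel be correct except that its last coordinate differs from $D_t$ with probability $\frac12+\epsilon$. This adds $\Lambda\epsilon/2$ to the expected loss and $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$ to $\Delta^{\rm comp}$. Use the true kernel in round $T$. ∎

So Theorem 1(b) is also tight.

## 5 Conclusion

For coherent models, the worst-case regret of ICGPS is of order $\sqrt{T(1+\Delta^{\rm obs})}$, and no forced exploration is needed. For arbitrary models on i.i.d. tasks, it is of order $\sqrt T+\Delta^{\rm comp}$. Both statements hold up to the trivial cap of order $T$. The constant in Theorem 4 is large, and our lower bounds treat only $h=b$. Sharp dependence on the service level remains open, as does a contextual version of splicing.

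## A Notation

All proofs use units in which $h+b=B=1$, so $\Lambda=1$. We write $\mu\varphi=\int\varphi\,d\mu$. The symbols $\mathbb E_t$, $\Pr_t$ and $\mathrm{Cov}_t$ denote conditioning on $H_{t-1}$. The underlying law is $\mathbb P^\star_\pi$ in Appendix B.2, and $R_\pi$ in Appendices B.4 and B.5. Given $H_{t-1}$, the order $X_t$ is independent of the demands and of the latent CDF.

## B Theoretical Proofs

### B.1 Standard Lemmas

**Lemma 3 (Hellinger distance).** *Let $\mu,\nu$ be probability measures, and put $d=d_H(\mu,\nu)$.*

*(i) $d^2\le\min\{2,\mathrm{KL}(\mu\|\nu)\}$, and $|\mu(A)-\nu(A)|\le d$ for every event $A$.*

*(ii) If $0\le\varphi\le1$, then $|\sqrt{\mu\varphi}-\sqrt{\nu\varphi}|\le d$. Hence $\mu\varphi\le2\nu\varphi+2d^2$.*

*(iii) For bounded $Z$, $|\mu Z-\nu Z|\le d\,(\sqrt{\mu Z^2}+\sqrt{\nu Z^2})$.*

*(iv) If $\mu$ and $\nu$ are generated sequentially by kernels $\mu_i$ and $\nu_i$, then $d^2\le7\,\mathbb E_\mu\sum_id_H^2(\mu_i,\nu_i)$.*

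Part (i) is classical. Parts (ii) and (iii) follow from the triangle and Cauchy–Schwarz inequalities in $L^2$; compare Foster et al. (2021, Lemma A.11). Part (iv) is Foster et al. (2024, Lemma D.2), which builds on Jayram (2009).

**Lemma 4 (Donsker–Varadhan).** *For bounded $Z$, $\mu Z\le\mathrm{KL}(\mu\|\nu)+\log\nu e^Z$.*

**Lemma 5 (DKW; Massart, 1990).** *The empirical CDF $F_n$ of $n$ independent draws from $F$ satisfies $\Pr(\|F_n-F\|_\infty>u)\le2e^{-2nu^2}$. Integrating this tail gives*

$$\mathbb E\|F_n-F\|_\infty^4\le n^{-2},\qquad\mathbb E\exp\big(n\|F_n-F\|_\infty^2\big)\le3.$$

### B.2 Proof of Theorem 1

For a level $z\in[0,1]$, put $U=\mathbf 1\{\hat x>z\}$ and $Y_t=\mathbf 1\{D_t\le z\}$. Define

$$p_t=\mathbb E_tU,\qquad q_t=\Pr\nolimits_t(X_t>z),\qquad m_t=\mathbb E_tY_t,\qquad v_t=\mathrm{Cov}_t(U,Y_t).$$

The quantities $p_t,m_t,v_t$ are computed from $Q_t^{\mathbb P^\star}$, so they are the same functions of the history for every policy. Let $\kappa_t=d_H^2(K_t,K_t^{\mathbb P^\star})$.

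#### B.2.1 Supporting Lemmas

**Lemma 6 (Level decomposition).**

$$\mathbb E_t[\ell(X_t,D_t)-\ell(\hat x,D_t)]=\int_0^1\big((q_t-p_t)(m_t-\gamma)-v_t\big)\,dz.$$

*Proof.* The right derivative of $\ell(\cdot,D_t)$ at $z$ is $Y_t-\gamma$. The loss difference therefore equals $\int_0^1(\mathbf 1\{X_t>z\}-U)(Y_t-\gamma)\,dz$. Take conditional expectations, using the conditional independence of $X_t$ and $D_{1:T}$. ∎

**Lemma 7 (One bit per level).** *Let $I_t$ be the mutual information between $U$ and $(X_t,O_t)$ under $\Pr_t$. Then $\mathbb E\sum_tI_t\le\log2$, and*

$$v_t^2\le2I_t+\kappa_t,\qquad|v_t|\le\sqrt{2I_t}+4\kappa_t.$$

*If $q_t=p_t$, then $v_t^2\le I_t/2$.*

*Proof.* The first claim is the chain rule, since $U$ is binary. For the rest, assume $0<p_t<1$, as otherwise $v_t=0$. When $X_t>z$, the observation determines $Y_t$. Conditional independence of $X_t$ and Pinsker's inequality give

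$$I_t\ge2q_t\,\mathbb E_t\big(\mathbb E_t[Y_t\mid U]-m_t\big)^2=\frac{2q_tv_t^2}{p_t(1-p_t)}.$$

This proves the last claim, and it gives $v_t^2\le2I_t$ when $q_t\ge p_t/4$. When $q_t<p_t/4$, Lemma 3(ii) gives $\kappa_t\ge(\sqrt{p_t}-\sqrt{q_t})^2\ge p_t/4$. In that case $v_t^2\le p_t/4\le\kappa_t$ and $|v_t|\le p_t\le4\kappa_t$. ∎

#### B.2.2 Proof of the Theorem

Let $Z=-\sum_t\int_0^1v_t\,dz$, a function of $H_T$. By Cauchy–Schwarz and Lemma 7,

$$\mathbb E_{\pi_\star}Z^2\le T\log(2)/2,\qquad\mathbb E_\pi Z^2\le T(2\log2+\Delta).$$

*(a)* Under $\pi_\star$ we have $q_t=p_t$. Lemma 6 gives $\mathrm{Reg}_T(\pi_\star)=\mathbb E_{\pi_\star}Z\le\sqrt{T\log(2)/2}$.

*(b)* Since $|q_t-p_t|\le\sqrt{\kappa_t}$, Lemma 6 gives $\mathrm{Reg}_T(\pi)\le\mathbb E_\pi Z+\sqrt{T\Delta}$. The two laws of $H_T$ share their observation kernels. By Lemma 3(i) and (iv), their squared Hellinger distance is at most $\min\{2,7\Delta\}$. Lemma 3(iii) then gives

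$$\mathbb E_\pi Z-\mathbb E_{\pi_\star}Z\le\sqrt{\min\{2,7\Delta\}\,T}\,\Big(\sqrt{2\log2}+\sqrt{\log(2)/2}+\sqrt\Delta\Big)\le(1.77\sqrt7+\sqrt2)\sqrt{T\Delta}.$$

The last constant is less than $7$, which proves (b).

*(c)* The function $\rho_t(x)=\mathbb E_t[f_F(x)-f_F(x_F)]=\mathbb E_t[\ell(x,D_t)-\ell(x_F,D_t)]$ takes values in $[0,1]$. By Lemma 3(ii), $K_t\rho_t\le2K_t^{\mathbb P^\star}\rho_t+2\kappa_t$. Lemma 6, applied to an order drawn from $K_t^{\mathbb P^\star}$, gives

$$K_t^{\mathbb P^\star}\rho_t=-\int_0^1v_t\,dz+\mathbb E_t[\ell(\hat x,D_t)-\ell(x_F,D_t)].$$

The last terms have nonpositive expected sum, because $\hat x$ minimizes the total loss. By Lemma 7,

$$\mathrm{BReg}_T(\pi)=\mathbb E\sum_tK_t\rho_t\le2\big(\sqrt{2T\log2}+4\Delta\big)+2\Delta\le2.4\sqrt T+10\Delta.$$

The statement about $\Delta^{\rm comp}$ follows from (2). ∎

### B.3 Proof of Theorem 2

Almost surely, every mark $y$ has $F(y)<1$, because a mark is raised to $X_t$ only when $D_t>X_t$. After round $T$, let $V_i$ be the value of slot $i$ if it is closed. If it is open with mark $y_i$, draw $V_i$ independently from $F$ conditioned on $(y_i,\infty)$. In both cases $V_i$ exceeds every mark that slot $i$ has held.

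#### B.3.1 Supporting Lemmas

**Lemma 8 (Spliced values are i.i.d.).** *The variables $V_1,\dots,V_n$ are independent with CDF $F$.*

*Proof.* Fix bounded measurable functions $\varphi_1,\dots,\varphi_n$. For $D\sim F$, put $\mu_i(y)=\mathbb E[\varphi_i(D)\mid D>y]$. After round $t$, let $M_{i,t}$ be $\varphi_i(V_i)$ if slot $i$ is closed, and $\mu_i(y)$ if it is open with mark $y$.

Given $(H_{t-1},X_t)$, only the selected slot $i$ can change, and only if $X_t$ exceeds its mark $y$. In that case $M_{i,t}$ has conditional mean

$$F(y)\mu_i(y)+\int_{(y,X_t]}\varphi_i\,dF+\int_{(X_t,\infty)}\varphi_i\,dF=\mu_i(y)=M_{i,t-1}.$$

Hence $\prod_iM_{i,t}$ is a martingale, and

$$\mathbb E\prod_i\varphi_i(V_i)=\mathbb E\prod_iM_{i,T}=\prod_i\mathbb E\varphi_i(D).\qquad∎$$

For $1\le j<J$, let $\zeta_j=\inf\{x:F(x)\ge j/J\}$. Call a slot *pending at $\zeta_j$* if it is open with mark below $\zeta_j$. A slot that stops being pending never becomes pending again.

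**Lemma 9 (Clearing a level).** *Fix $j$. With probability at least $1-e^{-n/J}$, no slot is pending at $\zeta_j$ after any round $t$ with $N_t(\zeta_j)\ge4n$.*

*Proof.* Give a pending slot with mark $y$ the weight $w=1/(1-F(y))\le J$, and give all other slots weight $0$. Let $W_t$ be the product of $1+w/J$ over the slots after round $t$. Then $W_t\ge1$ and $W_0\le e^{n/J}$.

Call round $t$ *useful* if $X_t\ge\zeta_j$ and some slot is pending before the round. This is determined by $(H_{t-1},X_t)$. If no slot is pending, then $W_t=W_{t-1}=1$. Otherwise the selected slot is pending, say with mark $y$ and weight $w$. There are three cases.

- If $X_t\le y$, the weight is unchanged.
- If $y<X_t<\zeta_j$, the new weight has conditional mean $F(y)w+1=w$.
- If the round is useful, the new weight has conditional mean $F(y)w=w-1$.

In the third case, the conditional mean of $W_t/W_{t-1}$ is $1-1/(J+w)\le e^{-1/(2J)}$. So if $\nu_t$ counts the useful rounds up to $t$, then $W_te^{\nu_t/(2J)}$ is a supermartingale. Markov's inequality gives

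$$\Pr(\nu_T\ge4n)\le e^{n/J-2n/J}=e^{-n/J}.$$

Finally, if a slot is pending after round $t$, then $\nu_t=N_t(\zeta_j)$. ∎

#### B.3.2 Proof of the Theorem

Let $F_V$ be the empirical CDF of $V_1,\dots,V_n$, and put $\beta=\|F_V-F\|_\infty$. We always have $\widetilde F_{n,t}\le F_V\le F+\beta$.

Let $\mathcal B$ be the event that the conclusion of Lemma 9 fails for some $j$, so that $\Pr(\mathcal B)\le Je^{-n/J}$. Work outside $\mathcal B$. Take $t$ and $x$ with $N_t(x)\ge4n$, and put $j=\min\{\lfloor JF(x)\rfloor,J-1\}$. Then $j/J\ge F(x)-1/J$.

If $j=0$, then $\widetilde F_{n,t}(x)\ge0\ge F(x)-1/J$. If $j\ge1$, then $\zeta_j\le x$, so $N_t(\zeta_j)\ge4n$. Every open slot therefore has $V_i>\zeta_j$, and

$$\widetilde F_{n,t}(x)\ge\widetilde F_{n,t}(\zeta_j)=F_V(\zeta_j)\ge j/J-\beta\ge F(x)-1/J-\beta.$$

We have shown that $\varepsilon(n)\le\beta+1/J+\mathbf 1_{\mathcal B}$. The tail bound follows from Lemmas 5 and 8.

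For $n=J^2$, we have $J^5e^{-J}\le(5/e)^5<3^4$, so $\Pr(\mathcal B)^{1/4}\le3/J$. Minkowski's inequality gives $(\mathbb E\,\varepsilon(n)^4)^{1/4}\le5/J$. ∎

### B.4 Proof of Theorem 3

All expectations in this subsection are conditional on $H_r$, and all sums over $t$ run from $r+1$ to $r+L$.

#### B.4.1 Supporting Lemma

**Lemma 10 (Self-generated coverage).** *Fix $m\ge1$. Let $z_t$ be the $m$-th largest of $X_{r+1},\dots,X_{t-1}$, with $z_t=-1$ if there are fewer than $m$ of them. Put*

$$A_t=\{\hat x>z_t\},\qquad p_t=\Pr\nolimits_t(A_t),\qquad\tilde p_t=p_t\mathbf 1\{p_t>8\kappa_t\}.$$

*Then $\mathbb E\sum_t\tilde p_t^{\,9/8}\le128m$.*

*Proof.* Suppose $p_t>8\kappa_t$. Let $y$ be a median of $K_t^R$ conditioned on $(z_t,1]$. Both $(z_t,y]$ and $[y,1]$ have $K_t^R$-mass at least $p_t/2$. By Lemma 3(ii),

$$K_t([y,1])\ge\big(\sqrt{p_t/2}-\sqrt{\kappa_t}\big)^2\ge p_t/8.$$

Given $H_{t-1}$, the variables $\hat x$ and $X_t$ are independent with laws $K_t^R$ and $K_t$. Therefore, in all cases,

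$$\Pr\nolimits_t(A_t,\ X_t\ge\hat x)\ge\tilde p_t^{\,2}/16.\tag{3}$$

The event $A_t$ says that fewer than $m$ of $X_{r+1},\dots,X_{t-1}$ are at least $\hat x$. These events decrease in $t$, and at most $m$ rounds satisfy both $A_t$ and $X_t\ge\hat x$.

For $u\in(0,1]$, let $\tau$ be the first round with $p_t\le u$, and let $\tau=\infty$ if there is none. The event $\{\tau\le t\}$ is determined by $H_{t-1}$. By (3),

$$\mathbb E\sum_t\tilde p_t^{\,2}\mathbf 1\{p_t\le u\}\le16\,\mathbb E\sum_{t\ge\tau}\mathbf 1\{A_t,\ X_t\ge\hat x\}\le16m\Pr(\tau<\infty,\ A_\tau)\le16mu.$$

For $0<p\le1$ we have $p^{9/8}=p^2\big(1+\frac78\int_0^1\mathbf 1\{p\le u\}u^{-15/8}du\big)$. Hence

$$\mathbb E\sum_t\tilde p_t^{\,9/8}\le16m\Big(1+\frac78\int_0^1u^{-7/8}du\Big)=128m.\qquad∎$$

#### B.4.2 Proof of the Theorem

The first step bounds the error at each scale. Given $(H_r,F)$, the demands after round $r$ are i.i.d. with CDF $F$. For each $k\ge0$, run Algorithm 1 on rounds $r+1,\dots,r+L$ with $4^k$ slots, and let $\varepsilon_k$ be the error defined in Theorem 2. Set $\varepsilon_{-1}=1$. Then

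$$(\mathbb E\,\varepsilon_{k-1}^4)^{1/4}\le10\cdot2^{-k}\qquad(k\ge0).\tag{4}$$

Let $z_{k,t},A_{k,t},p_{k,t},\tilde p_{k,t}$ be the quantities of Lemma 10 for $m=4^{k+1}$. On $[0,z_{k,t}]$, the spliced estimate after round $t-1$ is within $\varepsilon_k$ of $F$. The estimate and $z_{k,t}$ are functions of $H_{t-1}$, so on this interval the estimate is also within $\mathbb E_t\varepsilon_k$ of $G_t=\mathbb E_tF$. Thus

$$\Gamma_t\le\varepsilon_k+\mathbb E_t\varepsilon_k\quad\text{outside }A_{k,t}.\tag{5}$$

The second step selects a scale. Let $\bar k$ be the least $k\ge0$ with $4^{k+1}\ge L$. Then $4^{\bar k}\le L$, and $A_{\bar k,t}$ always occurs. If $k$ is the least index for which $A_{k,t}$ occurs, then $\Gamma_t\le\varepsilon_{k-1}+\mathbb E_t\varepsilon_{k-1}$. This follows from (5) when $k\ge1$, and from $\Gamma_t\le1$ when $k=0$.

The events $A_{k,t}$ increase in $k$. So the union of those with $p_{k,t}\le8\kappa_t$ has conditional probability at most $8\kappa_t$. On that union we use $\Gamma_t\le1$. Put $\sigma_{k,t}=(\mathbb E_t\varepsilon_{k-1}^4)^{1/4}$. The conditional Hölder inequality gives

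$$a_t\le\sum_{k=0}^{\bar k}\mathbf 1\{p_{k,t}>8\kappa_t\}\,\mathbb E_t\big[\mathbf 1_{A_{k,t}}(\varepsilon_{k-1}+\mathbb E_t\varepsilon_{k-1})\big]\le2\sum_{k=0}^{\bar k}\tilde p_{k,t}^{\,3/4}\sigma_{k,t}.$$

The third step sums over rounds and scales. By Hölder's inequality, Lemma 10 and (4),

$$\mathbb E\sum_t\tilde p_{k,t}^{\,3/4}\sigma_{k,t}\le\Big(\mathbb E\sum_t\tilde p_{k,t}^{\,9/8}\Big)^{2/3}\Big(\mathbb E\sum_t\sigma_{k,t}^3\Big)^{1/3}\le(512\cdot4^k)^{2/3}\cdot10\cdot2^{-k}L^{1/3}=640\cdot2^{k/3}L^{1/3}.$$

Finally, $\sum_{k=0}^{\bar k}2^{k/3}\le2^{\bar k/3}/(1-2^{-1/3})\le5L^{1/6}$. Therefore $\mathbb E\sum_ta_t\le6400\sqrt L$. ∎

### B.5 Proof of Theorem 4

Put $\Delta=\Delta^{\rm obs}(R;\pi)$, and assume it is finite. By (2), every statement about histories that holds $R_\pi$-almost surely also holds $\mathbb P^\star_\pi$-almost surely. Write $\mathbb E^\star$ for expectation under $\mathbb P^\star_\pi$. We use the forecaster $G_t=\mathbb E_tF$, which is the CDF of $D_t$ under $Q_t^R$. Let

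$$e_t=\mathbb E_t\|F-\widehat F_T\|_\infty.$$

The first step bounds the calibration error by functions of the history. Since $\widehat F_T(\hat x^-)\le\gamma\le\widehat F_T(\hat x)$,

$$\mathrm{cal}_t(\hat x)\le\sup_{x\le\hat x}|G_t(x)-\widehat F_T(x)|\le\Gamma_t+\|F-\widehat F_T\|_\infty.$$

Under $R_\pi$, the conditional law of $\hat x$ is $K_t^R$. Hence $K_t^R\mathrm{cal}_t\le a_t+8\kappa_t+e_t$. As $0\le\mathrm{cal}_t\le1$, Lemma 3(ii) gives

$$K_t\mathrm{cal}_t\le2a_t+2e_t+18\kappa_t.\tag{6}$$

The second step takes expectations in the true environment. Theorem 3, Lemma 2 and (2) give

$$\mathbb E^\star\sum_ta_t\le32{,}000\sqrt{T(1+\Delta)}.$$

Jensen's inequality and Lemma 5 give $\mathbb E_{R_\pi}\exp(Te_t^2)\le3$. Lemma 4 then gives $\mathbb E^\star e_t^2\le(\Delta+\log3)/T$, so

$$\mathbb E^\star\sum_te_t\le\sqrt{T(\Delta+\log3)}.$$

By definition, $\mathbb E^\star\sum_t\kappa_t=\Delta^{\rm hel}(R;\pi)$.

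Finally, substitute (6) and these three bounds into Lemma 1:

$$\mathrm{Reg}_T(\pi)\le\tfrac14\sqrt T+\sqrt{T\Delta/2}+64{,}000\sqrt{T(1+\Delta)}+2\sqrt{T(\Delta+\log3)}+18\,\Delta^{\rm hel}(R;\pi).$$

The first four terms sum to at most $65{,}000\sqrt{T(1+\Delta)}$. Restoring units multiplies the bound by $\Lambda$. ∎
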